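\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\alc}{\mathcal{ALC}}
\newcommand{\gt}{\mathsf{G3}\alc}
\newcommand{\gts}{\mathsf{G3}\alc^{\ast}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dom}{\Delta^{\I}}
\newcommand{\T}{\mathsf{T}\,}
\newcommand{\F}{\mathsf{F}\,}
\newcommand{\univ}{\mathsf{U}}
\newcommand{\self}{\mathsf{Self}}
\newcommand{\rel}{\mathsf{Rel}}
\newcommand{\imp}{\sqsubseteq}
\newcommand{\wit}{(\mathsf{wit})}
\newcommand{\ins}{(\mathsf{ins})}
\newcommand{\old}{(\imp_l^{0})}
\newcommand{\To}{\Rightarrow}

\title{A Short Completeness Proof for Corrected\\ Sequent Systems for Description Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

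\begin{document}
\maketitle

\begin{abstract}
Lyon and Karge introduced sequent systems for a large family of description logics extending $\alc$, and stated that all of them are sound and complete. As printed, completeness fails already for $\alc$. We prove the theorem for the whole family and for all sequents, after replacing the left rule for concept inclusions, correcting one misprint, and fixing the reading of one substitution. The rules for all constructors turn out to be instances of two schemata, so that a counter-model can be read off a single sequence of underivable sequents and verified in three cases. The original inclusion rule can be kept if every concept inclusion in the antecedent has a concept name or $\top$ on its left.
\end{abstract}

\section{Introduction}

Description logics (DLs) are languages for stating facts about concepts, roles, and individuals. A particular DL is specified by choosing constructors from a long list, which makes it attractive to assemble proof systems in the same way. Lyon and Karge~\cite{LK22} do so with a family of cut-free sequent systems $\gts$ in the style of Negri and von Plato~\cite{NvP11}. The family reaches from $\alc$ to $\mathcal{SROIQ}$ and admits user-defined \emph{role relational axioms}. Their main theorem~\cite[Theorem~1]{LK22} says that in each system the derivable sequents are exactly the valid ones. Its proof builds an infinite search tree, selects a branch by K\H{o}nig's lemma, and verifies a counter-model by going through twenty-four kinds of formulae, on both sides of the sequent.

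That theorem cannot be proved exactly as printed, since the valid sequent
\begin{equation}\label{eq:counter}
C_1\sqcap C_2\imp D,\ a:C_1,\ a:C_2\ \vdash\ a:D
\end{equation}
has no derivation in the printed system for $\alc$. We replace the responsible rule by its usual two-premise form, and make two smaller corrections concerning number restrictions and equality. We then prove the theorem with no restriction on the choice of constructors or on the sequent.

The simplification comes from one observation. Every compound formula, or its negation, says that there exist elements satisfying a finite list of simpler conditions, and its two rules can be read off this list. One rule names fresh witnesses. The other denies that a given tuple consists of witnesses. Connectives, quantifiers, counting, nominals, inclusions, and role relational axioms therefore need no separate arguments. We also dispense with the search tree by always stepping to an underivable premise. The proof uses no admissibility or invertibility lemma, and no other completeness theorem.

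The underlying techniques are classical. Saturated sets go back to Hintikka~\cite{Hin55}. Signed formulae, uniform notation, and saturation along a sequence of consistent sets are found in Smullyan~\cite{Smu68}; see~\cite{FS25} for a recent general treatment. Our scheduling argument is a case of the fairness and persistence argument of Blanchette et al.~\cite{BPT17}, whose abstract theorem leaves the counter-model to each application. Closest in spirit is the work of Schmidt and Tishkovsky~\cite{ST11,TS13}, who generate complete tableau calculi with Skolem terms from semantic definitions, and turn atomic conditions into requirements for applying a rule. Our schemata describe the rules of $\gts$ themselves, including the deletion of principal formulae from multisets, so no translation from another calculus is needed. Lyon and Karge later gave different sequent systems for $\mathcal{RIQ}$~\cite{LK24}, in which all concept inclusions have $\top$ on the left.

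Section~\ref{sec:dl} fixes the logics. Section~\ref{sec:seq} presents the systems, explains the corrections, and states the results. Section~\ref{sec:concl} concludes, and Appendix~\ref{app} contains the full proofs.

\section{Description Logics}\label{sec:dl}

We work with the logics of~\cite{LK22}, starting from their common core.

\subsection{Preliminaries and $\alc$}

Fix disjoint countable sets $\mathbf R$ of role names, $\mathbf C$ of concept names, and $\mathbf I$ of individuals. The set $\mathbf I$ is infinite, so that fresh individuals always exist. With $C\in\mathbf C$ and $r\in\mathbf R$, the \emph{concepts} of $\alc$ are
\[
P ::= C \mid \bot \mid \top \mid \neg P \mid P\sqcup P \mid P\sqcap P \mid \exists r.P \mid \forall r.P .
\]
Its \emph{formulae} are the assertions $a:P$ and $r(a,b)$, where $a,b\in\mathbf I$, and the \emph{general concept inclusions (GCIs)} $P\imp Q$.

\begin{definition}[Interpretation]
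An interpretation $\I$ has a non-empty domain $\dom$, and assigns a subset $C^\I$ to each concept name, a binary relation $r^\I$ to each role name, and an element $a^\I$ to each individual. The symbols $\bot,\top,\neg,\sqcup,\sqcap$ denote the Boolean operations on subsets of $\dom$. The concept $\exists r.P$ (resp.\ $\forall r.P$) denotes the set of elements with some (resp.\ all) $r^\I$-successors in $P^\I$. The formulae $a:P$, $r(a,b)$, and $P\imp Q$ are \emph{true} in $\I$ when $a^\I\in P^\I$, $(a^\I,b^\I)\in r^\I$, and $P^\I\subseteq Q^\I$, respectively.
\end{definition}

\subsection{Extensions of $\alc$}\label{sec:ext}

\underline{Roles} The inverse $r^-$ denotes the converse of $r^\I$, and the universal role $\univ$ denotes $\dom\times\dom$. From now on $r$ ranges over all available roles. A \emph{chain} $\rho ::= r\mid r\circ\rho$ denotes the composition of its roles.

\medskip\noindent
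\underline{Concepts} The nominal $\{c\}$ denotes $\{c^\I\}$; we do not count it as a concept name. The concept $\exists r.\self$ denotes the set of $d$ with $(d,d)\in r^\I$. The number restrictions $(\leqslant n\,r.P)$ and $(\geqslant n\,r.P)$ denote the sets of elements with at most, resp.\ at least, $n$ $r^\I$-successors in $P^\I$. A language may allow only \emph{unqualified} restrictions, where $P=\top$.

\medskip\noindent
\underline{Formulae} The formulae $a\approx b$, $a\not\approx b$, $\neg r(a,b)$, $\rho(a,b)$, and $\rho\imp r$ are true when $a^\I=b^\I$, $a^\I\neq b^\I$, $(a^\I,b^\I)\notin r^\I$, $(a^\I,b^\I)\in\rho^\I$, and $\rho^\I\subseteq r^\I$, respectively. Role inclusions may be limited to certain shapes, such as $r\imp s$ or $r\circ r\imp r$.

\medskip\noindent
\underline{Role relational axioms (RRAs)} An RRA is a formula whose truth is fixed by a definition
\[
\rel(r_1,\dots,r_l)\ \leftrightarrow\ \forall\vec x\,(A_1\wedge\dots\wedge A_m\to B_1\vee\dots\vee B_k).
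\]
Here $m,k\geq0$, and each $A_i$ and $B_j$ has the form $r_h(x,y)$ or $x\approx y$ with $x,y$ among $\vec x$. Examples are transitivity, (ir)reflexivity, asymmetry, disjointness, and functionality.

\medskip
A \emph{language} is $\alc$ with any selection of these features, subject to the dependencies of~\cite{LK22}. Nominals, number restrictions, inequalities, and RRAs defined using $\approx$ require equalities. Role inclusions involving $\circ$ require chain assertions. We fix an arbitrary language, and all formulae and rule instances below are taken from it.

\section{Sequent Systems}\label{sec:seq}

A \emph{sequent} $\Gamma\vdash\Pi$ is a pair of finite multisets of formulae. We write it as one multiset $S$ of \emph{signed formulae}, with $\T X$ for each $X$ in the antecedent $\Gamma$ and $\F X$ for each $X$ in the consequent $\Pi$. The signed formula $\overline\varphi$ is $\varphi$ with the opposite sign. The \emph{atoms} are the formulae $a:C$, $r(a,b)$, and $a\approx b$. All other formulae are \emph{compound}.

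\begin{definition}[Sequent Semantics]
In an interpretation, $\T X$ is true when $X$ is true, and $\F X$ is true when $X$ is false. A \emph{counter-model} of $S$ makes every member of $S$ true. A sequent is \emph{valid} if it has no counter-model.
\end{definition}

We write $M\To N_1\mid\dots\mid N_k$ for the rule
\[
\frac{S,M,N_1\qquad\cdots\qquad S,M,N_k}{S,M}
\]
with arbitrary \emph{context} $S$. The members of $M$ are its \emph{principal formulae}, and the $N_i$ are its \emph{outcomes}. When $k=0$ the rule is initial and we write $M\To\times$. A \emph{deleting} rule omits $M$ from its premises. A sequent is \emph{derivable} if it is the root of a finite tree of rule applications whose leaves are initial.

\subsection{Rules for Compound Formulae}

For each compound formula $X$, exactly one of $\T X$ and $\F X$ appears as $\delta$ in Figure~\ref{fig:table}. Its row lists variables $\vec x$, a \emph{guard} $G(\vec x)$ consisting of atoms signed $\mathsf T$, and further conditions $E(\vec x)$. Each row restates a semantic clause of Section~\ref{sec:dl} in the form
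\begin{equation}\label{eq:sem}
\delta\text{ is true}\quad\text{iff}\quad\text{some values of $\vec x$ make all of $G(\vec x),E(\vec x)$ true.}
\end{equation}
For a tuple $\vec b$ of individuals, let $E(\vec b)=\psi_1,\dots,\psi_k$. The \emph{witness rule} and the \emph{instance rule} of the row are
\[
\wit\quad \delta\To G(\vec b),E(\vec b)
\qquad\qquad
\ins\quad \overline\delta,G(\vec b)\To\overline{\psi_1}\mid\dots\mid\overline{\psi_k}.
\]
In $\wit$ the $\vec b$ are \emph{eigenvariables}: they are distinct and do not occur in the conclusion. In $\ins$ they are arbitrary. For example, the row for $\exists$ yields
\[
\frac{\Gamma,r(a,b),b:P\vdash\Pi}{\Gamma,a:\exists r.P\vdash\Pi}\ (\exists_l)
\qquad\qquad
\frac{\Gamma,r(a,b)\vdash a:\exists r.P,\ b:P,\ \Pi}{\Gamma,r(a,b)\vdash a:\exists r.P,\ \Pi}\ (\exists_r).
\]

\begin{figure}[t]
\centering\small
\renewcommand{\arraystretch}{1.15}
$\begin{array}{llllll}
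\toprule
\delta & \vec x & G(\vec x) & E(\vec x) & \wit & \ins\\
\midrule
\multicolumn{6}{l}{\textit{I. Both rules are deleting}}\\
\T a:\neg P & & & \F a:P & (\neg_l) & (\neg_r)\\
\T a:P\sqcap Q & & & \T a:P,\ \T a:Q & (\sqcap_l) & (\sqcap_r)\\
\F a:P\sqcup Q & & & \F a:P,\ \F a:Q & (\sqcup_r) & (\sqcup_l)\\
\T a:\exists r.\self & & & \T r(a,a) & (\self_l) & (\self_r)\\
\T \neg r(a,c) & & & \F r(a,c) & (\neg\mathbf R_l) & (\neg\mathbf R_r)\\
\T a\not\approx c & & & \F a\approx c & (\not\approx_l) & (\not\approx_r)\\
\midrule
\multicolumn{6}{l}{\textit{II. Only the witness rule is deleting}}\\
\T a:\exists r.P & x & \T r(a,x) & \T x:P & (\exists_l) & (\exists_r)\\
\F a:\forall r.P & x & \T r(a,x) & \F x:P & (\forall_r) & (\forall_l)\\
\F P\imp Q & x & & \T x:P,\ \F x:Q & (\imp_r) & (\imp_l)\\
\T (r\circ\rho)(a,c) & x & & \T r(a,x),\ \T\rho(x,c) & (\circ_l) & (\circ_r)\\
\F \rho\imp r & x,y & & \T\rho(x,y),\ \F r(x,y) & (cria_r) & (cria_l)\\
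\F \rel(r_1,\dots,r_l) & \vec x & \T A_i & \F B_j & (\rel_r) & (\rel_l)\\
\T a:(\geqslant n\,r.P) & x_1,\dots,x_n & \T r(a,x_i) & \T x_i:P,\ \F x_i\approx x_j\ (i<j) & (\geqslant_l) & (\geqslant_r)\\
\F a:(\leqslant n\,r.P) & x_0,\dots,x_n & \T r(a,x_i) & \T x_i:P,\ \F x_i\approx x_j\ (i<j) & (\leqslant_r) & (\leqslant_l)\\
\midrule
\multicolumn{6}{l}{\textit{III. Neither rule is deleting}}\\
\T a:\{c\} & & & \T a\approx c & (\{c\}^1_l) & (\{c\}^1_r)\\
\T a:\top & & & & & (\top_r)\\
\F a:\bot & & & & & (\bot_l)\\
\bottomrule
\end{array}$
\caption{The compound formulae. Blank lists are empty, and $i,j$ range over all available indices. The last two columns name the corresponding rules of~\cite{LK22}. The witness rules of the last two rows merely repeat their conclusion, so including them has no effect on derivability.}
\label{fig:table}
\end{figure}

As in~\cite{LK22}, we impose the \emph{closure condition}: if the guard of an instance of $(\rel_l)$ contains repetitions, then the instance with these repetitions removed is also a rule. If only unqualified number restrictions are allowed, the conditions $\T x_i:\top$ are dropped from their rows, which preserves~\eqref{eq:sem}.\footnote{A system with qualified restrictions may contain the unqualified rules as well. The soundness proof covers them, and the completeness proof then ignores them.}

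\subsection{The Remaining Rules and the Systems $\gts$}

Figure~\ref{fig:rest} lists the remaining rules. We let $\gts$ consist of $\wit$, $\ins$, the atomic rules, and the auxiliary rules for the fixed language. This is the system of~\cite{LK22} with the following three corrections.

\begin{figure}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
$\begin{array}{ll@{\qquad}ll}
\toprule
\multicolumn{4}{l}{\textit{Atomic rules}}\\
(id) & \T A,\ \F A\To\times & (\univ_l) & \To\T\univ(a,b)\\
(\approx_l) & \To\T a\approx a & (\mathsf{Euc}) & \T a\approx b,\ \T a\approx c\To\T b\approx c\\
(inv_l) & \T r(a,b)\To\T r^-(b,a) & (inv_l) & \T r^-(a,b)\To\T r(b,a)\\
(\mathsf{Rep}) & \T a\approx b,\ \T B\To\T B' & & \\
\midrule
\multicolumn{4}{l}{\textit{Auxiliary rules}}\\
(\top_l) & \To\T a:\top & (\bot_r) & \To\F a:\bot\\
(\{c\}^2_l) & \To\T c:\{c\} & (\{c\}^2_r) & \F c:\{c\}\To\times\\
(\approx_r) & \F a\approx a\To\times & (\univ_r) & \F\univ(a,b)\To\times\\
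(inv_r) & \F r(a,b)\To\F r^-(b,a) & (inv_r) & \F r^-(a,b)\To\F r(b,a)\\
(\mathsf{Rep}_1) & \T a\approx b,\ \T a:P\To\T b:P & (\mathsf{Rep}_2) & \T a\approx b,\ \T X\To\T X'\\
(id_{\{c\}}) & \T a:\{c\},\ \F a:\{c\}\To\times & & \\
\bottomrule
\end{array}$
\caption{$A$ is an atom, $B$ is an atom other than an equality, and $X$ is a formula not of the form $c:P$. A prime indicates that some occurrences of $a$ are replaced by $b$. The rule $(\mathsf{Rep})$ consists of instances of $(\mathsf{Rep}_1)$ and $(\mathsf{Rep}_2)$; only their other instances count as auxiliary.}
\label{fig:rest}
\end{figure}

\medskip\noindent
\underline{(C1) Concept inclusions} The left rule printed in~\cite{LK22} is
\[
\old\qquad \T P\imp Q,\ \T b:P\To\T b:Q,
\]
whereas Figure~\ref{fig:table} gives $\T P\imp Q\To\F b:P\mid\T b:Q$. In the printed system for $\alc$, only $(\top_l)$ and $(\bot_r)$ apply bottom-up to~\eqref{eq:counter}. The formulae they add enable no other rule, initial or not, so~\eqref{eq:counter} is underivable. The corresponding gap in~\cite{LK22} is in the GCI case of the completeness proof. There the truth of $a:P$ in the counter-model is taken to imply that $a:P$ occurs in an antecedent, which can fail for compound $P$.

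\medskip\noindent
\underline{(C2) A misprint} In the printed $(\geqslant_r)$, the premises containing $b_i\approx b_j$ have $\T a:(\leqslant n\,r.P)$ in place of the principal formula $\F a:(\geqslant n\,r.P)$. Their indices also start at $0$, although the conclusion has no $b_0$. We restore the principal formula and start at $1$.\footnote{Read literally, with $b_0$ arbitrary, the rule leaves $r(a,b),b:C\vdash a:(\geqslant1\,r.C)$ underivable. Take a one-element interpretation with $r$ and $C$ non-empty. If all members of the conclusion of an inference are true there, except for at most one copy of $\F a:(\geqslant1\,r.C)$, then the same holds for some premise. When that copy is principal, take the premise containing $b_0\approx b_1$.}

\medskip\noindent
\underline{(C3) Substitution} We read the substitution in $(\mathsf{Rep}_2)$ as replacing any chosen occurrences. Suppose all occurrences had to be replaced. Then in $\alc$ with equality, every antecedent role assertion above $a\approx b,r(a,a)\vdash r(a,b)$ would have the form $r(c,c)$, and this valid sequent would be underivable.

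\begin{theorem}\label{thm:main}
For every language of Section~\ref{sec:ext}, a sequent is derivable in $\gts$, with corrections \textup{(C1)--(C3)}, iff it is valid. This remains true if any auxiliary rules are removed or if $\old$ is added.
\end{theorem}

\begin{proof}[Proof outline]
Soundness follows from~\eqref{eq:sem}. An underivable sequent extends to a set that contains an outcome of each applicable rule, and the atoms of this set define an interpretation. By~\eqref{eq:sem}, a false member of the set would give a simpler false member. Appendix~\ref{app} has the full proof.
\end{proof}

A rule is \emph{admissible} if its conclusion is derivable whenever its premises are.

\begin{corollary}\label{cor}
In each corrected system $\gts$, the auxiliary rules are redundant, and weakening, contraction, and cut on arbitrary formulae are admissible.
\end{corollary}

\begin{proof}
Redundancy is part of Theorem~\ref{thm:main}. Weakening, contraction, and cut (from $S,\T X$ and $S,\F X$ infer $S$) preserve validity, and hence derivability.
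\end{proof}

The same proof shows what holds without (C1). The restriction below is familiar from lazy unfolding in DL tableaux~\cite{HT00}. Any sequent can be made to satisfy it by rewriting $P\imp Q$ as the equivalent $\top\imp\neg P\sqcup Q$.

\begin{theorem}\label{thm:old}
Keep \textup{(C2)} and \textup{(C3)}, but use $\old$ in place of $(\imp_l)$ in $\gts$. Let $S$ be a sequent in which every antecedent GCI has a concept name or $\top$ on its left. Then $S$ is derivable iff it is valid.
\end{theorem}

\begin{proof}[Proof outline]
For such a left side $P$, the formula $\T b:P$ can serve as a guard. See Appendix~\ref{app}.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

After three corrections, the systems of~\cite{LK22} are sound and complete by one argument about two rule schemata. Corollary~\ref{cor} also answers, for the corrected systems, two questions raised in the conclusion of that paper: $(\top_l)$ and $(\bot_r)$ can be dropped, and cut is admissible. For the printed $\gt$, the conjectured elimination of cuts on concept assertions fails, since~\eqref{eq:counter} follows from $(\sqcap_r)$ and $\old$ by a cut on $a:C_1\sqcap C_2$.

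Our argument is semantic and gives no bounds on derivations. In particular, we make no claim about the height-preserving properties in~\cite[Theorem~2]{LK22}. It would be interesting to see whether the two schemata also give a uniform syntactic cut-elimination procedure.

\begin{thebibliography}{10}

\bibitem{LK22}
T.~Lyon, J.~Karge, Uniform and modular sequent systems for description logics, in: Proc.\ DL 2022, CEUR Workshop Proceedings 3263, 2022. arXiv:2206.09020.

\bibitem{NvP11}
S.~Negri, J.~von Plato, \emph{Proof Analysis: A Contribution to Hilbert's Last Problem}, Cambridge University Press, 2011.

\bibitem{Hin55}
J.~Hintikka, Form and content in quantification theory, \emph{Acta Philosophica Fennica} 8 (1955) 7--55.

\bibitem{Smu68}
R.~M. Smullyan, \emph{First-Order Logic}, Springer, 1968.

\bibitem{FS25}
A.~H. From, A.~Schlichtkrull, Abstract, compositional consistency: Isabelle/HOL locales for completeness \`a la Fitting, in: Proc.\ ITP 2025, LIPIcs 352, article 8, 2025.

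\bibitem{BPT17}
J.~C. Blanchette, A.~Popescu, D.~Traytel, Soundness and completeness proofs by coinductive methods, \emph{Journal of Automated Reasoning} 58 (2017) 149--179.

\bibitem{ST11}
R.~A. Schmidt, D.~Tishkovsky, Automated synthesis of tableau calculi, \emph{Logical Methods in Computer Science} 7(2) (2011). arXiv:1104.4131.

\bibitem{TS13}
D.~Tishkovsky, R.~A. Schmidt, Refinement in the tableau synthesis framework, preprint, 2013.

\bibitem{LK24}
T.~S. Lyon, J.~Karge, Constructive interpolation and concept-based Beth definability for description logics via sequents, in: Proc.\ IJCAI 2024. arXiv:2404.15840.

\bibitem{HT00}
I.~Horrocks, S.~Tobies, Reasoning with axioms: Theory and practice, in: Proc.\ KR 2000. arXiv:cs/0005012.

\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\begin{definition}[Formula Weight]
The \emph{weight} of a signed formula is the number of occurrences in it of nominals, RRA names, and the symbols $\top$, $\bot$, $\neg$, $\sqcap$, $\sqcup$, $\exists$, $\forall$, $\leqslant$, $\geqslant$, $\circ$, $\imp$, $\not\approx$.
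\end{definition}

In every row of Figure~\ref{fig:table}, the members of $G(\vec b)$ and $E(\vec b)$ are lighter than $\delta$. They belong to the language, by the dependencies in Section~\ref{sec:ext}.

\begin{definition}[Move]
A \emph{move} is an instance of $\wit$, of $\ins$ (including those supplied by the closure condition), or of an atomic rule, whose principal formulae are pairwise distinct. Its context and eigenvariables are left unspecified. A set $H$ of signed formulae is \emph{saturated} if, whenever it contains the principal formulae of a move, it includes one of the outcomes of that move, for some choice of eigenvariables.
\end{definition}

In particular, a saturated set never contains all principal formulae of an initial move. There are countably many moves, and
\begin{equation}\label{eq:persist}
\text{a signed formula that one move deletes is principal in no other move.}
\end{equation}
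Indeed, guards and atomic rules involve only atoms, so a compound signed formula is principal only in the rule of its own row. Each $\delta$ has just one witness move, and each $\overline\delta$ in block~I has just one instance move, because that block has no variables.

\begin{lemma}\label{lem:sat}
The members of an underivable sequent $S_0$ lie in a saturated set.
\end{lemma}

\begin{proof}
List the moves as $m_0,m_1,\dots$ so that each occurs infinitely often. Suppose $S_i$ is underivable. If $S_i$ contains the principal formulae of $m_i$, apply $m_i$ bottom-up, with eigenvariables not occurring in $S_i$. There is an underivable premise, since otherwise $S_i$ would be derivable; let $S_{i+1}$ be one. If $S_i$ does not contain these formulae, let $S_{i+1}=S_i$. Let $H$ be the set of all members of all $S_i$.

Suppose $H$ contains the principal formulae of a move $m$. It suffices to show that $m$ is applied at some stage, since one of its outcomes then enters $H$. If $m$ were never applied, then by~\eqref{eq:persist} none of these finitely many formulae would ever be deleted. They would all lie in $S_i$ for every large $i$, and $m$ would be applied at its next turn, a contradiction.
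\end{proof}

\begin{lemma}\label{lem:atoms}
For each saturated $H$ there is an interpretation $\I$ in which every element is named by an individual, and an atom $A$ is true iff $\T A\in H$.
\end{lemma}

\begin{proof}
If the language lacks equality, let $\sim$ be the identity on $\mathbf I$. Otherwise, let $a\sim b$ mean that $\T a\approx b$ is in $H$. This relation is reflexive by $(\approx_l)$. Also, $a\sim b$ and $a\sim c$ imply $b\sim c$, by $(\mathsf{Euc})$ if $b\neq c$ and by reflexivity if $b=c$. Thus $\sim$ is an equivalence relation. By $(\mathsf{Rep})$, applied to one argument at a time, whether $\T a:C$ or $\T r(a,b)$ is in $H$ depends only on the classes $[a]$ and $[b]$. Put $\dom=\mathbf I/{\sim}$ and
\[
a^\I=[a],\qquad C^\I=\{[a]\mid (\T a:C)\in H\},\qquad r^\I=\{([a],[b])\mid \T r(a,b)\in H\}
\]
for all individuals, concept names, and roles. By $(inv_l)$ and $(\univ_l)$, this gives inverse roles and $\univ$, when present, their required meaning.
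\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
\emph{Soundness.} By induction on derivations, it suffices to show that if the conclusion of a rule has a counter-model, then so does some premise. For $\wit$, reinterpret the eigenvariables as the values given by~\eqref{eq:sem}; this does not affect the conclusion. For $\ins$, $\delta$ is false and $G(\vec b)$ is true, so some $\psi_i$ is false by~\eqref{eq:sem}. Each rule in Figure~\ref{fig:rest}, and also $\old$, either adds a consequence of its principal formulae, or is initial with principal formulae that cannot all be true.

\emph{Completeness.} Let $S$ be underivable. Take $H$ from Lemma~\ref{lem:sat} and $\I$ from Lemma~\ref{lem:atoms}. We show that every member of $H$ is true in $\I$, so that $\I$ is a counter-model of $S$. Suppose not, and let $\varphi\in H$ be false and of least weight.

\begin{enumerate}
\item \emph{$\varphi$ is a signed atom.} By Lemma~\ref{lem:atoms}, $\varphi=\F A$ with $\T A\in H$. Then $H$ contains the principal formulae of the initial move $(id)$, which is impossible.

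\item \emph{$\varphi=\delta$ for a row of Figure~\ref{fig:table}.} By saturation under $\wit$, $H$ includes $G(\vec b)$ and $E(\vec b)$ for some $\vec b$. Their members are lighter than $\varphi$, hence true. So $\varphi$ is true by~\eqref{eq:sem}, a contradiction.

\item \emph{$\varphi=\overline\delta$ for a row of Figure~\ref{fig:table}.} Then $\delta$ is true. As every element has a name, \eqref{eq:sem} gives individuals $\vec b$ making $G(\vec b)$ and $E(\vec b)$ true. The guard consists of atoms signed $\mathsf T$, so it is included in $H$ by Lemma~\ref{lem:atoms}.

The rule $\ins$ at $\vec b$ gives a move. For an RRA, the closure condition removes any repetitions in the guard. For a number restriction there are none, because the true formulae $\F b_i\approx b_j$ force the $b_i$ to be distinct. All other guards have at most one member.

By saturation, $\overline\psi\in H$ for some $\psi$ in $E(\vec b)$. But $\overline\psi$ is false and lighter than $\varphi$, a contradiction.
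\end{enumerate}
Soundness covered the auxiliary rules and $\old$, and completeness used none of them. This proves the second sentence of the theorem as well.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:old}}]
Soundness was shown above. For completeness, let $S$ be underivable. Replace the moves of $(\imp_l)$ by the instances of $\old$ with $P\in\mathbf C\cup\{\top\}$, and add the instances of $(\top_l)$ as moves. The new moves delete nothing, and no move deletes their principal formulae. Hence~\eqref{eq:persist} and both lemmas still hold.

Only case~3 with $\varphi=\T P\imp Q$ changes. No move adds a GCI, so $\varphi$ belongs to $S$, and $P\in\mathbf C\cup\{\top\}$. Since $\varphi$ is false, there is an individual $b$ with $b:P$ true and $b:Q$ false. Now $\T b:P$ is in $H$, by Lemma~\ref{lem:atoms} if $P\in\mathbf C$ and by $(\top_l)$ if $P=\top$. Saturation under $\old$ puts $\T b:Q$ in $H$. This formula is false and lighter than $\varphi$, a contradiction.
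\end{proof}

\end{document}
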